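\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\de}{\mathrm{de}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}

\title{Learning linear non-Gaussian directed acyclic graphs with arbitrary edge weights from a nearly linear sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for learning a linear non-Gaussian directed acyclic graph (DAG) usually require a sparse graph, strong edges and a well-conditioned covariance matrix. Without these conditions one falls back on independent component analysis (ICA), where efficient methods appear to need about $p^2$ observations for $p$ variables. We show that acyclicity removes this barrier when the noise variances are comparable. For sub-Gaussian noises bounded away from Gaussian, a polynomial-time algorithm estimates every structural equation from $n\gtrsim p\log^7n$ observations. Up to logarithms, its error equals that of an oracle who knows the causal order. The graph and its edge weights are arbitrary: no sparsity, minimum edge strength, faithfulness, dependence gap or bound on the condition number is assumed. We also show that acyclicity alone does not give such an advantage. If the noise variances may differ by a factor polynomial in the sample size, general ICA reduces in polynomial time to recovering the noises of a DAG.
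\end{abstract}

\section{Introduction}

A linear non-Gaussian DAG is determined by its observational distribution, because it is an ICA model whose mixing matrix is triangular in some order \citep{Shimizu2006}. Many learning methods have been designed in the hope that this triangular structure makes the problem easier than ICA. It is natural to ask whether it does so for all DAGs, or only for those whose edges are few and easy to detect.

Existing methods fall roughly into two classes. The first runs ICA and then matches the recovered noises to the nodes \citep{Shimizu2006}. For noises with nonzero excess kurtosis, \citet{Auddy2023} show that ICA needs order $p$ observations statistically. They give a polynomial-time method for order $p^2$ observations, and show that low-degree polynomial estimators cannot do better, up to logarithms. The second class finds roots or leaves one after another \citep{Shimizu2011,Wang2020}. In particular, \citet{Zhao2022} show that a node is a leaf exactly when its residual, after regression on all other nodes, is independent of them. They remove the topological layers from the bottom up, and prove consistency under an incoherence condition, small Markov blankets, and lower bounds on the edge weights and distance covariances. \citet{Oh2025} obtain the optimal order $d\log(p/d)$ for in-degree $d$, and \citet{Oh2026} extend this to feedback under eigenvalue and separation conditions. Guarantees in the second class require enough separation that every sequential decision is correct. Without separation some decisions must be wrong, and their errors propagate; see also the discussion in \citet{Shah2026}. For Gaussian noise, \citet{Daskalakis2025} remove the condition number, assuming equal variances, sparsity and a minimum edge weight.

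In this paper, we give a bottom-up method that needs no separation. It uses the residuals of \citet{Zhao2022}, but never removes a node permanently. For each node it builds a separate set of certified descendants, and stops once the residual computed without them is close to a noise. The residual variance shows which node owns that noise. A local iteration then erases the error left by the search, so that nothing accumulates along the graph.

The main contribution is Theorem~\ref{thm:main}. If the noise variances are within any fixed factor of each other, then every linear non-Gaussian DAG satisfying two conditions on the noise laws is learned in polynomial time from $p\,\mathrm{polylog}(p)$ observations, at the minimax rate up to logarithms. To our knowledge, no efficient method was previously known to learn this class from $o(p^2)$ observations. Theorem~\ref{thm:red} gives a converse: with no restriction on the variances, the problem contains general ICA.

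Several ingredients are borrowed. Separating sources with the Hessian of the log characteristic function is due to \citet{Yeredor2000} and \citet{Goyal2014}, and our iteration is of the type introduced by \citet{Hyvarinen1999}. Preferring the largest residual variance comes from \citet{Ghoshal2018}. Randomized rounding is used as in \citet{Impagliazzo2022}. Our analysis of a cascade of holdout samples builds on the description-length argument of \citet{Dwork2015} and \citet{Blum2015}.

Section~\ref{sec:pre} describes the model, and Section~\ref{sec:closed} introduces nearly closed sets. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:stat} its guarantees. Section~\ref{sec:low} contains the lower bounds and Section~\ref{sec:disc} a discussion. Proofs are in the Appendix.

\section{Preambles}\label{sec:pre}

Let $\cG$ be a DAG on $\cN=\{1,\dots,p\}$ with $p\ge2$, and let $\de_l$ be the set of descendants of $l$, excluding $l$. We observe $n$ independent copies of $x$, where
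\begin{equation}\label{eq:sem}
x=Bx+\epsilon,\qquad \epsilon_k=\sigma_ks_k .
\end{equation}
Here $B=(\beta_{kj})$ has $\beta_{kj}\ne0$ exactly when $j\to k$, each $\sigma_k$ is positive, and the $s_k$ are independent with mean zero and variance one. Their laws are unknown and may differ. Put $W=\diag(\sigma_k^{-1})(I-B)$, so that $s=Wx$. The covariance matrix of $x$ is $\Sigma$ and its precision matrix is $\Theta=W^TW$. The $j$th column $w_j$ of $W$ is supported on $j$ and its children.

The graph, the weights and the variances enter our sample size only through
\[
\kappa=\min\Big\{\rho^2,\ \max_j\sigma_j^2\Theta_{jj}\Big\},\qquad \rho=\frac{\max_k\sigma_k}{\min_k\sigma_k}.
\]
Thus $\kappa$ is bounded for all $B$ when the variances are comparable. It is also at most the condition number of $\Sigma$, and may be far smaller. A chain with unit variances and weights $2$ has $\kappa=1$ and a condition number of at least $4^{p-1}$.

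We write $\|\cdot\|$ for the Euclidean or operator norm, $e_k$ for the standard basis vectors, $B_l$ for the $l$th row of $B$, and $u_D$ for the restriction of a vector $u$ to $D$. The orthogonal projections onto a subspace $Z$ and its complement are $P_Z$ and $P_Z^\perp$. For subspaces of equal dimension, $\gap(Z,Z')=\|P_Z-P_{Z'}\|$ is the largest distance from a unit vector of $Z$ to $Z'$.

\section{Nearly closed sets}\label{sec:closed}

For $D\subset\cN$, define
\[
Z_D=\spn\{w_j:j\in D\},\qquad E_D=\spn\{e_j:j\in D\},\qquad \eta(D)=\gap(Z_D,E_D).
\]
Then $\eta(D)=0$ exactly when $D$ contains all children of its members. A union of lowest topological layers is an example. Exact closure cannot be verified from data when edges may be arbitrarily weak. We therefore work with \emph{nearly closed} sets, for which $\eta(D)$ is small.

\subsection{Reconstruction of a structural equation}

For $l\notin D$, let $r_{l,D}$ be the population residual from regressing $x_l$ on the variables outside $D\cup\{l\}$, and let $\sigma_{l,D}$ be its standard deviation.

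\begin{theorem}\label{thm:pop}
The following hold for every model \eqref{eq:sem} and all $l\notin D$.
\begin{enumerate}
\item[(i)] $r_{l,D}=\sigma_{l,D}\,u_{l,D}^Ts$, where $\sigma_{l,D}=\|P^\perp_{Z_D}w_l\|^{-1}$ and $u_{l,D}=\sigma_{l,D}P^\perp_{Z_D}w_l$.
\item[(ii)] If $D\subset\de_l$, then $Z_D\subset E_{\de_l}$ and $Z_{D\cup\{l\}}\subset E_{\de_l\cup\{l\}}$.
\item[(iii)] If $\eta(D)\le1/2$, then $\big|e_l^Tu_{l,D}-\sigma_{l,D}/\sigma_l\big|\le2\eta(D)$.
\end{enumerate}
\end{theorem}

Part (ii) certifies descendants. As long as $D\subset\de_l$, any $k\ne l$ at which a vector of $Z_{D\cup\{l\}}$ is nonzero is again a descendant. Part (iii) identifies the owner of a noise. Since $e_l^Tu_{l,D}$ is the correlation of $r_{l,D}$ with $\epsilon_l$, the residual can resemble the noise of another node only if $\sigma_{l,D}\ll\sigma_l$. Neither statement involves the size of the weights.

\subsection{An illustrative example}

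Take unit variances and roots $x_j=\epsilon_j$ for $j\le h$. With $f=h^{-1/2}\sum_{j\le h}x_j$, let
\[
x_{h+1}=f+\epsilon_{h+1},\qquad x_{h+2}=f+\epsilon_{h+2},\qquad x_{h+3}=x_{h+1}+x_{h+2}+\epsilon_{h+3}.
\]
Each root has $\|u_{j,\emptyset}-e_j\|\le\sqrt{2/h}$. A leaf test that cannot resolve this distance removes all the roots together with the true leaf $h+3$. The two remaining nodes are then confounded by $f$, and each residual has correlation only $\sqrt{2/3}$ with its noise. Many negligible errors have added up to a constant one.

Now treat node $h+1$ separately, starting from $D=\emptyset$. The vector $u_{h+1,\emptyset}=(e_{h+1}-e_{h+3})/\sqrt2$ points to the descendant $h+3$ and to none of the roots. With $D=\{h+3\}$ the residual is exactly $\epsilon_{h+1}$.

\section{DAG learning algorithm}\label{sec:alg}

The algorithm uses thresholds $\tau$ and $\theta$, a finite family $\cF$ of sine and cosine functions, and constants $\gamma$ and $C_2$. All are specified in Section~\ref{sec:stat}.

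Put $L=\lceil\log_2n\rceil$ and $m=\lfloor n/(50L)\rfloor$. Form $22L+3$ disjoint blocks, each containing $m$ pairs $(x,x')$ of observations. Let $\widehat\Sigma$ be the average of $(x-x')(x-x')^T/2$ over the first block, called the whitening block. Put $z_j=\widehat\Sigma^{-1/2}e_j$, and replace every other pair by
\[
\tilde a=\widehat\Sigma^{-1/2}(x+x'),\qquad \tilde d=\widehat\Sigma^{-1/2}(x-x')/\sqrt2 .
\]
Group the other blocks into $11L+1$ batches of two. A batch $(I_1,I_2)$ defines, for $g\in\cF$ and $v\in\mathbb R^p$,
\[
\widehat H_g(v)=\Big(\sum_{i\in I_1}\tilde d_i\tilde d_i^T\Big)^{-1}\sum_{i\in I_2}\{g(v^T\tilde a_i)-\bar g\}\,\tilde d_i\tilde d_i^T ,
\]
where $\bar g$ is the average of $g(v^T\tilde a_i)$ over $I_2$. It also defines a map $\Phi$ that sends $v$ to the unit vector in the direction of
\[
\sum_{g\in\cF}\{v^T\widehat H_g(v)v\}\,\widehat H_g(v)v .
\]
The batches have three uses.
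\begin{itemize}
\item \emph{Refinement.} The map $\Psi$ applies the maps $\Phi$ of the first $10L$ batches in turn. It then rounds each coordinate $c$ to $n^{-3}\lfloor n^3c+U_0\rfloor$, where $U_0$ is uniform on $[0,1]$ and drawn once.
\item \emph{Holdouts.} The next $L$ batches give maps $\Phi_1,\dots,\Phi_L$.
\item \emph{Noise test.} On the last batch, a unit vector $v$ \emph{passes} if, for some $g\in\cF$, the number $\mu=v^T\widehat H_g(v)v$ satisfies $|\mu|\ge\gamma/4$ and $\|\widehat H_g(v)-\mu vv^T\|\le C_2\theta$.
\end{itemize}

The algorithm keeps a set $\cK$ of finished nodes. For each $k\in\cK$ it stores vectors $v_k^{(0)},\dots,v_k^{(L)}$, each of which gives an estimate $v^T\widehat\Sigma^{-1/2}x$ of $s_k$. For $D\subset\cK$ and $l\notin D$, put
\[
\widehat Z_D=\spn\{z_j:j\in D\},\qquad \widehat E_D=\spn\{v_j^{(0)}:j\in D\},\qquad \hat\eta(D)=\gap(\widehat Z_D,\widehat E_D),
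\]
and let $\hat\sigma_{l,D}=\|P^\perp_{\widehat Z_D}z_l\|^{-1}$ and $\hat u_{l,D}=\hat\sigma_{l,D}P^\perp_{\widehat Z_D}z_l$. The \emph{witness} of $(l,D)$ is $\hat u_{l,D}$ if $\hat\eta(D)\le\theta$. Otherwise it is a unit vector of $\widehat Z_D$ farthest from $\widehat E_D$, chosen by a fixed rule.

Finally, for $t\le n^2$ draw independently $k_t$ uniform on $\cN$ and $U_t$ uniform on $[0,2]$. We call this sequence the seed. Every search uses the same seed.

\medskip
\noindent\textbf{Algorithm 1:} $\mathrm{Search}(l,\cK)$.
\begin{enumerate}
\item Set $D=\emptyset$.
\item For $t=1,\dots,n^2$, let $q$ be the witness of $(l,D)$ and let $k=k_t$. If $k\in\cK\setminus D$:
\begin{enumerate}
\item[a.] Compute $\alpha_k^{(r)}=|q^Tv_k^{(r)}|$ for $r=0,\dots,L$, and write $\alpha_k=\alpha_k^{(0)}$.
\item[b.] \emph{Propose} $k$ if $\alpha_k\ge\theta/(10\sqrt p)$ and $U_t\le\alpha_k^2$.
\item[c.] Add a proposed $k$ to $D$ if $\alpha_k^{(r)}\ge\{1-r/(2L)\}\alpha_k$ for all $r=1,\dots,L$. Otherwise the proposal is \emph{vetoed at level} $r$, the first index at which this fails.
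\end{enumerate}
\item Return all the sets $D$ that were visited.
\end{enumerate}

\noindent\textbf{Algorithm 2:} DAG learning.
\begin{enumerate}
\item Set $\cK=\emptyset$.
\item Repeat until $\cK=\cN$:
\begin{enumerate}
\item[a.] Run $\mathrm{Search}(l,\cK)$ for each $l\notin\cK$. Call $(l,D)$ \emph{admissible} if this search visits $D$, $\hat\eta(D)\le\theta$, and $\hat u_{l,D}$ passes the noise test.
\item[b.] Choose an admissible $(l,D)$ with the largest $\hat\sigma_{l,D}$. Report failure if there is none.
\item[c.] Let $\widehat B_l$ hold the coefficients, computed from $\widehat\Sigma$, of the regression of $x_l$ on the variables outside $D\cup\{l\}$, with zeros elsewhere.
\item[d.] Set $v_l^{(0)}=\Psi(\hat u_{l,D})$ and $v_l^{(r)}=\Phi_r(v_l^{(0)})$ for $1\le r\le L$. Add $l$ to $\cK$.
\end{enumerate}
\item Return $\widehat B$, the matrix $\widehat W$ with entries $\widehat W_{kj}=z_j^Tv_k^{(1)}$, and the graph $\widehat\cG$ that has $j\to k$ when $j\ne k$ and $|\widehat W_{kj}|>2\tau\|z_j\|$.
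\end{enumerate}

The holdouts in Algorithm 1 are the key to a nearly linear sample size. A witness may be spread over order $p$ descendants, so its coordinates must be read to accuracy about $p^{-1/2}$. A bound that is uniform over all witnesses gives only $\sqrt{p/n}$, and a fresh batch for each witness costs order $p$ observations each time. Either approach needs $n\gtrsim p^2$. In the cascade, level $r$ influences the search only through a short list of vetoes, so it is overfitted only slightly. The next level then needs to veto even less often.

\subsection{Computational complexity}

We count arithmetic operations, charging $O(1)$ for an elementary function and $O(p^3)$ for a singular value decomposition. There are at most $p^2$ searches. Each has $n^2$ steps of cost $O(pL)$ and visits at most $p$ sets, each of cost $O(|\cF|np^2)$. For $p\le n$ the total is $O(|\cF|n^2p^3\log n)$, whatever the degrees and the depth of $\cG$.

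\section{Statistical guarantees}\label{sec:stat}

We assume the following for known constants $K\ge1$ and $0<\gamma\le1$, and for every $k$.

\begin{Assumption}\label{as:1}
$\E\exp(s_k^2/K^2)\le2$.
\end{Assumption}

\begin{Assumption}\label{as:2}
The characteristic function $\phi_k$ of $s_k$ satisfies $|\phi_k\phi_k''-(\phi_k')^2+\phi_k^2|(t)\ge\gamma$ for some $t\in[0,1/\gamma]$.
\end{Assumption}

Every non-Gaussian law with variance one satisfies Assumption~\ref{as:2} for some $\gamma>0$. Indeed, near zero the expression equals $\phi_k^2\{(\log\phi_k)''+1\}$, and if it vanishes there then $s_k$ has the moments of a Gaussian. No particular cumulant has to be nonzero.

Let $\cF$ consist of $\cos(t\,\cdot)$ and $\sin(t\,\cdot)$, for the multiples $t$ of $\gamma/(10K^2)$ in $[0,1/\gamma]$. Set
\[
\tau=C_1L/\sqrt m,\qquad \delta=\tau\sqrt p,\qquad \theta=2000L^2\delta .
\]
Throughout this section we assume that
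\begin{equation}\label{eq:n}
n\ge C_0\,\kappa\,p\log^7n .
\end{equation}
The constants $C_1$, $C_2$ and $C_0$ are chosen large, in this order. They, and the generic constants $C$ and $1/c$, are bounded by fixed polynomials in $K/\gamma$. Condition \eqref{eq:n} makes $\theta\sqrt\kappa$ as small a constant as we need. The algorithm does not use $\kappa$.

Let $R=\widehat\Sigma^{-1/2}W^{-1}$ and $\widehat C_0=W\widehat\Sigma W^T$, so that $R\widehat C_0R^T=I$. After an orthogonal change of basis in the whitened space, made only for the analysis, $R=\widehat C_0^{-1/2}$. Then
\[
z_j=Rw_j,\qquad v^T\widehat\Sigma^{-1/2}x=(Rv)^Ts .
\]
With probability at least $1-n^{-12}$ we have $\|R^{\pm1}-I\|\le CL\sqrt{p/m}\le\delta$; see Lemma~\ref{lem:unif}. We condition on such a whitening block. Call a matrix $M$ \emph{regular} if $\|M-I\|\le\delta$ and all its off-diagonal entries are at most $\tau$ in absolute value.

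\begin{lem}\label{lem:step}
Fix a regular $M$ with rows $\omega_k$. Fix also a set $\cU$ of at most $n^b$ vectors of norm at most $2$, where $1\le b\le pL^2$. For a fresh batch put $\widetilde\Phi(\omega)=R\Phi(R^{-1}\omega)$. Let $M^+$ have rows $\widetilde\Phi(\omega_k)$, and let $N$ be its off-diagonal part. There is a constant $c_0>0$ such that, with probability at least $1-n^{-8}$:
\begin{enumerate}
\item[(i)] $\|M^+-I\|\le\delta/2$ and $\max_{k,j}|N_{kj}|\le\tau/2$;
\item[(ii)] $\sum_k(Nu)_k^2\,\mathbf 1\{|(Nu)_k|>\tau\}\le b\tau^2$ for all $u\in\cU$;
\item[(iii)] $\|\widetilde\Phi(\omega)-\widetilde\Phi(\omega_k)\|\le\|\omega-\omega_k\|/2$ for all $k$ and all $\omega$ with $\|\omega-\omega_k\|\le c_0$.
\end{enumerate}
\end{lem}

Define the \emph{reference vectors} $\bar v_k^{(0)}=\Psi(R^{-1}e_k)$ and $\bar v_k^{(r)}=\Phi_r(\bar v_k^{(0)})$. They result from refining the true noises, so they do not depend on any search. Let $M^{(r)}$ have rows $R\bar v_k^{(r)}$, and let $N^{(r)}$ be its off-diagonal part.

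\begin{lem}\label{lem:ref}
With probability at least $1-n^{-4}$:
\begin{enumerate}
\item[(i)] $M^{(0)},\dots,M^{(L)}$ are regular, and $\Psi(v)=\bar v_k^{(0)}$ for all $k$ and all $v$ with $\|v-e_k\|\le c_0/2$;
\item[(ii)] every unit vector within $3\theta$ of some $\pm e_k$ passes the noise test, and every unit vector that passes is within $C\theta$ of some $\pm e_k$.
\end{enumerate}
\end{lem}

Part (i) says that refinement forgets its starting point exactly. Next, define the \emph{ideal search} for $l$ as $\mathrm{Search}(l,\cN\setminus\{l\})$ run with the reference vectors.

\begin{lem}\label{lem:search}
With probability at least $1-n^{-3}$, the following holds for every $l$. The ideal search for $l$ visits a set $D\subset\de_l$ such that $\hat\eta(D)\le\theta$ and $\hat u_{l,D}$ is within $3\theta$ of $\pm e_l$.
\end{lem}

These lemmas give the main result by induction over the rounds of Algorithm 2.

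\begin{theorem}[Estimation of all structural equations]\label{thm:main}
Let $\cG$ be any DAG with any real edge weights. Suppose that Assumptions~\ref{as:1} and~\ref{as:2} and condition \eqref{eq:n} hold. Then, with probability at least $1-n^{-2}$, Algorithm 2 does not fail and
\begin{equation}\label{eq:loss}
\max_{l\in\cN}\frac{(\widehat B_l-B_l)\Sigma(\widehat B_l-B_l)^T}{\sigma_l^2}\le C\,\frac{p\log^7n}{n},
\qquad
\|\widehat WW^{-1}-I\|^2\le C\,\frac{p\log^3n}{n}.
\end{equation}
\end{theorem}

The first quantity is the relative mean squared error of $x_l-\widehat B_lx$ as an estimate of $\epsilon_l$, on a new observation. No permutation appears in \eqref{eq:loss}, so each noise is assigned to its own node. Arbitrarily weak edges cannot be detected, but they do not interfere with the detection of the others.

\begin{cor}[Recovery of edges]\label{cor:graph}
Under the same conditions, with probability at least $1-n^{-2}$, $\widehat\cG$ is a subgraph of $\cG$ that contains every edge $j\to k$ with
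\[
|\beta_{kj}|\ge C\sigma_k\sqrt{\Theta_{jj}\log^3n/n}.
\]
If all edges satisfy this bound, then $\cG$ and its topological layers are recovered exactly.
\end{cor}

\section{Lower bounds}\label{sec:low}

Let $\nu$ be the law of $(\varsigma+Z)/\sqrt2$, where $\varsigma$ is a uniform random sign and $Z$ is an independent standard normal variable. It satisfies both assumptions with absolute constants. Let $\mathcal L$ be the first quantity in \eqref{eq:loss}.

\begin{prop}\label{prop:low}
Let all $s_k$ have law $\nu$, and let $\widehat B$ be any estimator with zero diagonal.
\begin{enumerate}
\item[(i)] Some model with unit variances has $\E\mathcal L\ge cp/n$, even if the causal order is given.
\item[(ii)] If $n\le\kappa_0/4$, then some model with $\kappa=\kappa_0$ has $\PP(\mathcal L\ge1/8)\ge1/4$.
\end{enumerate}
\end{prop}

Thus the rate for $\mathcal L$ in Theorem~\ref{thm:main} is optimal up to logarithms, and so is the sample size when $\kappa$ is bounded. Part (ii) concerns the assignment of noises to nodes. One might hope that acyclicity still helps to find the noises up to order, whatever their variances. The next theorem shows that this task contains ICA.

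\begin{theorem}[Reduction from ICA]\label{thm:red}
Given integers $q\ge2$, $n\ge1$ and $J\ge1$, one can compute in polynomial time a square matrix $\Gamma$ of order $p=q+2h$, with $h=O(q^2\log(qnJ))$, that has the following property.

Let $\zeta\in\mathbb R^q$ have independent standardized coordinates, with absolutely continuous densities of Fisher information at most $J$. Let $\xi,\xi'\in\mathbb R^h$ have coordinates of law $\nu$, independent of each other and of $\zeta$. For every orthogonal matrix $O$ in a set of Haar probability at least $0.99$, there is a model \eqref{eq:sem} such that:
\begin{enumerate}
\item[(i)] its standardized noises are $(\xi,\zeta,\xi')$ up to order and signs, and $\rho\le(qnJ)^{C}$ for an absolute constant $C$;
\item[(ii)] $n$ observations from it are within total variation distance $0.01$ of $n$ independent copies of $\Gamma(\xi,O\zeta,\xi')$;
\item[(iii)] $W\Gamma\,\diag(I,O,I)$ is within $0.01$ of a signed permutation matrix.
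\end{enumerate}
\end{theorem}

Given $n$ observations from an ICA model with identity covariance, one can rotate them at random, append simulated $\xi$ and $\xi'$, and apply $\Gamma$. By (ii), a DAG learner behaves on the result essentially as it would on data from a DAG. By (iii), if it recovers the noises up to order and signs, it recovers the coordinates of $\zeta$. An efficient learner whose sample size does not depend on $\rho$ would therefore solve general ICA with smooth sources, using the number of observations it needs for $O(q^2\log(qnJ))$ nodes.

\section{Discussion}\label{sec:disc}

With comparable noise variances, not knowing the causal order costs only logarithmic factors, both statistically and for polynomial-time algorithms. With unrestricted variances, DAG learning inherits the difficulty of ICA, up to a polynomial change of dimension.

Some questions remain. The sample size must be at least of order $p+\kappa$, while our bound is of order $\kappa p$ up to logarithms. The graph $\widehat\cG$ is acyclic with high probability, but $\widehat B$ need not be. The constants and logarithms have not been optimized, and we make no claim about practical performance. For sparse and well-separated models, the methods cited in the introduction need far fewer than $p$ observations and remain preferable.

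\appendix

\section{Proof of Theorem~\ref{thm:pop}}

A linear form $u^Ts=u^TWx$ has variance $\|u\|^2$, and its coefficient on $x_j$ is $u^Tw_j$. The residual therefore minimizes $\|u\|$ subject to $u^Tw_l=1$ and $u\perp Z_D$. This gives (i). Part (ii) holds because $w_j$ is supported on $j$ and its children.

For (iii), every principal submatrix of $W$ is triangular in a causal order, so $\det W_{DD}=\prod_{j\in D}\sigma_j^{-1}$. Put $y=w_l-W_{\cdot D}W_{DD}^{-1}W_{Dl}$. Then $y_D=0$, and the Schur complement formula gives
\[
y_l=\det W_{D\cup\{l\},D\cup\{l\}}\,/\det W_{DD}=1/\sigma_l .
\]
Let $y'=P^\perp_{Z_D}y=P^\perp_{Z_D}w_l$. Since $y\perp E_D$, we have $\|y-y'\|\le\eta(D)\|y\|\le2\eta(D)\|y'\|$. Hence $|y'_l-1/\sigma_l|\le2\eta(D)\|y'\|$. Dividing by $\|y'\|=1/\sigma_{l,D}$ proves (iii). \qed

\section{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:ref}}

Put $\tau_0=L/\sqrt m$ and $\delta_0=\tau_0\sqrt p$. Up to the end of the proof of Lemma~\ref{lem:step}, generic constants do not depend on $C_1$. By \eqref{eq:n} we may assume that $C_1\delta\le1$, so that $\tau\delta\le\tau_0$. The symbol $O(\cdot)$ refers to the norm $\|\cdot\|$, and $\E_m$ denotes an average over a block.

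We use Bernstein's inequality in the following form. For $1\le y\le m$, an average of $m$ independent centered variables with sub-exponential norm at most $A$ exceeds $CA\sqrt{y/m}$ in absolute value with probability at most $2e^{-y}$ \citep[Section 2.8]{Vershynin2018}. The same proof applies to martingale differences whose conditional norms are at most $A$. We also use $1/4$-nets of the unit sphere of $\mathbb R^j$ with at most $9^j$ points, which determine vector and operator norms within a factor of $2$ \citep[Sections 4.2 and 4.4]{Vershynin2018}.

\subsection*{Preliminaries}

Let $s'$ be an independent copy of $s$, and put $a=s+s'$ and $d=(s-s')/\sqrt2$. Unit linear forms in $a$ or $d$ have sub-Gaussian norm at most $C$. Exchanging $s_j$ and $s_j'$ changes only the sign of $d_j$. Hence, given $a$ and all the $|d_j|$, the signs of the $d_j$ are independent and uniform. It follows that
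\[
H_g(\omega)=\E\{(dd^T-I)\,g(\omega^Ta)\}
\]
is diagonal for every $\omega$. The function $g$ is Lipschitz, and $d_j^2-1$ is centered and independent of $(a_i)_{i\ne j}$. Therefore
\begin{equation}\label{eq:H}
|H_g(\omega)_{jj}|\le C|\omega_j|,\qquad \|H_g(\omega)-H_g(\omega')\|\le C\|\omega-\omega'\| .
\end{equation}
In particular, $H_g(e_k)=\mu_{gk}e_ke_k^T$ for a scalar $\mu_{gk}$. Direct expansion gives
\[
\E\{(d_k^2-1)e^{ita_k}\}=-\{\phi_k\phi_k''-(\phi_k')^2+\phi_k^2\}(t).
\]
The left side is $2K^2$-Lipschitz in $t$, because $\E s_k^4\le2K^4$. Assumption~\ref{as:2} and the choice of $\cF$ now give
\begin{equation}\label{eq:mu}
\max_{g\in\cF}|\mu_{gk}|\ge\gamma/2 .
\end{equation}

\begin{lem}\label{lem:unif}
For $\|\omega\|\le2$, let $\chi_\omega$ be functions of $(a,d)$ with $|\chi_\omega|\le C\sqrt L$ and $|\chi_\omega-\chi_{\omega'}|\le C\sqrt L\|a\|\|\omega-\omega'\|$. With probability at least $1-n^{-12}$, we have $\sup_\omega\|(\E_m-\E)(\chi_\omega Y)\|\le C\delta_0$ for each $Y\in\{1,dd^T,da^T,aa^T\}$.
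\end{lem}

\begin{proof}
For fixed $\omega$, each unit bilinear form of $\chi_\omega Y$ has sub-exponential norm at most $C\sqrt L$. Apply Bernstein's inequality with $y=CpL$. Take a union bound over two $1/4$-nets of the sphere and an $n^{-3}$-net for $\omega$. With the required probability all $\|a_i\|$ and $\|d_i\|$ are at most $\sqrt n$, so passing from the net to every $\omega$ costs at most $C\sqrt L\,n^{-3/2}\le C\delta_0$.
\end{proof}

\begin{lem}\label{lem:inv}
Let $\widehat C=\E_mdd^T$ and $\mathcal A=\{\|\widehat C-I\|\le1/2\}$. The matrix $\Lambda=\E(\widehat C^{-1}\mathbf 1_{\mathcal A})$ is diagonal, with $\|\Lambda\|\le2$. For unit vectors $u,v$ and $1\le y\le m$,
\[
\PP\big(\mathcal A,\ |u^T(\widehat C^{-1}-\Lambda)v|>C\sqrt{y/m}\big)\le4e^{-y}.
\]
\end{lem}

\begin{proof}
Conjugation by a diagonal sign matrix preserves the law of $\widehat C$ and the event $\mathcal A$, so $\Lambda$ is diagonal. By polarization it suffices to treat $u=v$. Put
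\[
Q=\max_{\|h\|\le2}(2h^Tu-h^T\widehat Ch)\in[0,4].
\]
On $\mathcal A$ we have $Q=u^T\widehat C^{-1}u$, so $|\E Q-u^T\Lambda u|\le4\PP(\mathcal A^c)\le4n^{-12}$. Define $Q_i$ in the same way from $\widehat C-d_id_i^T/m$, with a maximizer $h_i$ that does not depend on $d_i$. Then $0\le Q_i-Q\le(h_i^Td_i)^2/m$. The $i$th Doob martingale difference of $Q$ equals that of $Q-Q_i$. By Jensen's inequality its conditional sub-exponential norm is at most $C/m$. Bernstein's inequality completes the proof.
\end{proof}

For a batch, let $\widehat C$ and $\widehat C'$ be the averages of $dd^T$ over its first and second blocks. From now on $\E_m$ refers to the second block. Since $\tilde a=Ra$ and $\tilde d=Rd$, we have $\widehat H_g(v)=R^{-1}\widetilde H_g(Rv)R$, where
\[
\widetilde H_g(\omega)=\widehat C^{-1}\big[\E_m\{g(\omega^Ta)dd^T\}-\{\E_mg(\omega^Ta)\}\widehat C'\big].
\]
By Lemma~\ref{lem:unif}, outside an event of probability $n^{-10}$, the matrices $\widehat C$, $\widehat C'$ and $\E_maa^T/2$ all equal $I+O(\delta_0)$, and
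\begin{equation}\label{eq:unif}
\max_g\sup_{\|\omega\|\le2}\|\widetilde H_g(\omega)-H_g(\omega)\|\le C\delta_0 .
\end{equation}
Write $F_g(\omega)=\widetilde H_g(\omega)\omega$, $c_g(\omega)=\omega^T\widehat C_0F_g(\omega)$ and $V=\sum_gc_gF_g$. Then $\widetilde\Phi=V/(V^T\widehat C_0V)^{1/2}$.

\subsection*{Proof of Lemma~\ref{lem:step}}

\emph{Step 1: decomposition.} By \eqref{eq:H} and \eqref{eq:unif}, $V(\omega_k)=\sum_g\mu_{gk}^2e_k+O(\delta)$. By \eqref{eq:mu}, the vector $\widetilde\Phi(\omega_k)$ is then a combination of the $F_g(\omega_k)$ with coefficients bounded by $C$. Its $k$th entry is positive and its norm is $1+O(\delta_0)$.

Fix $g$, and put
\[
g_k=g(\omega_k^Ta)-\E g(\omega_k^Ta),\qquad h_k=H_g(\omega_k)\omega_k,\qquad \xi_k=\E_m\{g_k(\omega_k^Td)d\}-h_k .
\]
Then $\E\xi_k=0$. By \eqref{eq:H} and regularity, the coordinates of $h_k$ other than the $k$th have norm at most $C\tau\delta\le C\tau_0$. By Hoeffding's inequality, $|\E_mg_k|\le C\tau_0$ for all $g$ and $k$, outside an event of probability $n^{-10}$. Therefore
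\[
F_g(\omega_k)=(\text{a multiple of }e_k)+\big\{(\widehat C^{-1}-\Lambda)h_k+\widehat C^{-1}\xi_k\big\}+O(\tau_0).
\]
Let $\Xi_g$ be the matrix whose $k$th row is the vector in braces. For every $u$,
\begin{equation}\label{eq:dec}
|(Nu)_k|\le C\sum_g\big\{|(\Xi_gu)_k|+|(\Xi_g)_{kk}|\,\|u\|\big\}+C\tau_0\|u\| .
\end{equation}

\emph{Step 2: a bilinear bound.} Let $\mathcal A'$ be the intersection of $\mathcal A$ with the event that $\|d_i\|_\infty\le C\sqrt L$ throughout the second block. Its probability is at least $1-n^{-10}$. We claim that, for fixed unit vectors $u,v$ and $1\le y\le m$,
\begin{equation}\label{eq:bil}
\PP\big(\mathcal A',\ |v^T\Xi_gu|>C\sqrt{Ly/m}\big)\le6e^{-y}.
\end{equation}
We have
\[
v^T\Xi_gu=u^T(\widehat C^{-1}-\Lambda)\sum_kv_kh_k+(\widehat C^{-1}u)^T\sum_kv_k\xi_k .
\]
Since $\|\sum_kv_kh_k\|\le C+C\tau_0\sqrt p\le C$, Lemma~\ref{lem:inv} bounds the first term. For the second, condition on the first block and put $u'=\widehat C^{-1}u$, which has norm at most $2$ on $\mathcal A$. This term equals
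\[
(\E_m-\E)\{(u'^Td)(f^Td)\},\qquad f=\sum_kv_kg_k\omega_k .
\]
The vector $f$ depends only on $a$, and $\|f\|\le2\|M\|\le4$. Given $a$ and the $|d_j|$, the variable $f^Td\,\mathbf 1\{\|d\|_\infty\le C\sqrt L\}$ is a weighted sum of independent signs. Its sub-Gaussian norm is therefore at most $C\sqrt L$, and its product with $u'^Td$ has sub-exponential norm at most $C\sqrt L$. The indicator changes no observation on $\mathcal A'$. By the Cauchy--Schwarz inequality it changes the expectation by at most $1/n$. Bernstein's inequality now gives \eqref{eq:bil}.

\emph{Step 3: parts (i) and (ii).} We apply \eqref{eq:bil} in three ways. Coordinate vectors with $y=CL$ show that all entries of $\Xi_g$ are $O(\tau_0)$. Two nets with $y=CpL$ show that $\|\Xi_g\|\le C\delta_0$. Finally, for $u\in\cU$ and $S\subset\cN$, take a net of the unit vectors supported on $S$ and $y=C(b+|S|)L\le m$. There are at most $n^b(9p)^j$ choices with $|S|=j$, so
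\[
\|(\Xi_gu)_S\|^2\le C\tau_0^2(b+|S|)\qquad\text{for all }u\in\cU,\ S\subset\cN .
\]
These bounds hold for all $g$ on $\mathcal A'$, outside an event of probability $n^{-10}$.

By \eqref{eq:dec}, the entries of $N$ are $O(\tau_0)$ and $\|N\|\le C\delta_0$. Step 1 then gives $M^+_{kk}=1+O(\delta_0)$. This proves (i) for large $C_1$. For (ii), take $S=\{k:|(Nu)_k|>\tau\}$. For large $C_1$,
\[
\|(Nu)_S\|^2\le C\tau_0^2(b+|S|)\le\tfrac12\tau^2b+\tfrac12\tau^2|S|\le\tfrac12\tau^2b+\tfrac12\|(Nu)_S\|^2 ,
\]
and (ii) follows.

\emph{Step 4: part (iii).} We may assume $\delta\le c_0$. Let $\Pi=I-e_ke_k^T$ and $\Delta=\|\omega-\omega_k\|\le c_0$. We first show that
\begin{equation}\label{eq:lip}
\|F_g(\omega)-F_g(\omega_k)\|\le C\Delta,\qquad \|\Pi\{F_g(\omega)-F_g(\omega_k)\}\|\le Cc_0\Delta .
\end{equation}
The difference is $\widetilde H_g(\omega)(\omega-\omega_k)+\{\widetilde H_g(\omega)-\widetilde H_g(\omega_k)\}\omega_k$. Its first term satisfies both bounds, because $\widetilde H_g(\omega)=\mu_{gk}e_ke_k^T+O(c_0)$. For its second term, the Jacobian of $\omega\mapsto\widetilde H_g(\omega)\omega_k$ is
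\[
\widehat C^{-1}\Big[\E_m\{g'(\omega^Ta)(\omega_k^Td)\,da^T\}-\widehat C'\omega_k\,\E_m\{g'(\omega^Ta)a^T\}\Big].
\]
The vector $\omega_k$ is fixed, so we may truncate $\omega_k^Td$ at $C\sqrt L$ as in Step 2 and apply Lemma~\ref{lem:unif}. Outside an event of probability $n^{-9}$, for all $g$, $k$ and $\omega$, the first average is within $C\delta_0$ of its mean. By H\"older's inequality that mean is within $Cc_0$ of $\E\{g'(a_k)d_k\,da^T\}$, whose rows other than the $k$th vanish by sign symmetry. Also $\widehat C'\omega_k=e_k+O(c_0)$, and the second average has norm at most $C\|\E_maa^T\|^{1/2}\le C$. So the Jacobian has norm at most $C$, and $\Pi$ times the Jacobian has norm at most $Cc_0$. Integrating along the segment from $\omega_k$ to $\omega$ proves \eqref{eq:lip}.

On the same ball, $\Pi F_g=O(c_0)$, $c_g=\mu_{gk}+O(c_0)$ and $|c_g(\omega)-c_g(\omega_k)|\le C\Delta$. Hence $V_k\ge\gamma^2/8$ for small $c_0$, and $\Pi V=O(c_0)$. Between $\omega_k$ and $\omega$, the entry $V_k$ changes by $O(\Delta)$ and $\Pi V$ changes by $O(c_0\Delta)$. So $e_k+\Pi V/V_k$ changes by $O(c_0\Delta)$, and so does its normalization $\widetilde\Phi$. Choosing $c_0$ small proves (iii). \qed

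\subsection*{Proof of Lemma~\ref{lem:ref}}

(i) Apply Lemma~\ref{lem:step} successively to the $10L$ refinement batches, starting from $M=I$. All the iterates are regular. If $\|v-e_k\|\le c_0/2$, then $\|Rv-e_k\|\le c_0$. By contraction, the iterates started at $v$ and at $R^{-1}e_k$ end within $2n^{-10}$ of each other.

The reference iterates do not depend on $U_0$. With probability at least $1-4p^2n^{-7}$, none of their $p^2$ final coordinates lies within $2n^{-10}$ of a rounding boundary. On this event $\Psi(v)=\bar v_k^{(0)}$ for all such $v$. Rounding changes the matrix by at most $2pn^{-3}\le\tau/2$ in norm, so $M^{(0)}$ is regular. Applying Lemma~\ref{lem:step} to each holdout batch shows that every $M^{(r)}$ is regular.

(ii) By \eqref{eq:H} and \eqref{eq:unif}, $\widehat H_g(v)=H_g(v)+O(\delta)$ for all unit $v$. Suppose that $v$ is within $3\theta$ of $\pm e_k$. Each $g$ is even or odd, so $\widehat H_g(v)=\pm\mu_{gk}vv^T+O(\theta)$. By \eqref{eq:mu}, $v$ passes when $C_2$ is large.

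Conversely, suppose that $v$ passes. The diagonal matrix $Y=H_g(v)/\mu$ then satisfies $\|Y-vv^T\|\le C\theta$. Its largest entry $Y_{kk}$ is at least $1-C\theta$, and $\|Y_{kk}e_k-v_kv\|\le C\theta$. Thus $|v_k|\ge1/2$, and the other coordinates of $v$ have norm at most $2C\theta$. \qed

\section{Proof of Lemma~\ref{lem:search}}

Work on the event that all $M^{(r)}$ are regular. If $\|Y-I\|\le\delta'\le1/2$, then $\gap(YZ,Z)\le2\delta'$ for every subspace $Z$. With the reference vectors, $\widehat Z_D=RZ_D$ and $\widehat E_D=R^{-1}M^{(0)T}E_D$. Also $P^\perp_{\widehat Z_D}z_l=P^\perp_{\widehat Z_D}R\,P^\perp_{Z_D}w_l$. Hence, for all $l\notin D$ and with absolute constants,
\begin{equation}\label{eq:geo}
\gap(\widehat Z_D,Z_D)+\gap(\widehat E_D,E_D)+\|\hat u_{l,D}-u_{l,D}\|+|\hat\sigma_{l,D}/\sigma_{l,D}-1|=O(\delta).
\end{equation}

Fix $l$. For a witness $q$ put $u=R^{-1}q$. Then $\|u-q\|\le\delta$ and
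\[
\alpha_k^{(r)}=|M^{(r)}_{kk}u_k+(N^{(r)}u)_k| .
\]
If $D\subset\de_l$, Theorem~\ref{thm:pop}(ii) shows that $u$ is supported on $\de_l\cup\{l\}$.

\emph{Step 1: terminal sets.} Call $D\subset\de_l$ \emph{terminal} if its witness has $\|u_{\de_l\setminus D}\|<\theta/2$. A terminal set has the properties stated in the lemma. Indeed, if $\hat\eta(D)>\theta$, then $u\in Z_D\subset E_{\de_l}$. By \eqref{eq:geo},
\[
\|u_{\de_l\setminus D}\|=\mathrm{dist}(u,E_D)\ge\theta-O(\delta)>\theta/2,
\]
which is a contradiction. So $\hat\eta(D)\le\theta$ and $q=\hat u_{l,D}\perp\widehat Z_D$. This gives $\|u_D\|\le\theta+O(\delta)$, and hence $q$ is within $3\theta$ of $\pm e_l$.

Call a step \emph{active} if its current set lies in $\de_l$ and no set visited so far, including the current one, is terminal. Call $k\notin D\cup\{l\}$ \emph{eligible} if $\alpha_k\ge\theta/(10\sqrt p)=200L^2\tau$. At an active step,
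\begin{equation}\label{eq:mass}
\sum_{k\text{ eligible}}\alpha_k^2\ge(\theta/2-2\delta)^2-\theta^2/100\ge\theta^2/6 .
\end{equation}
Given the data, $U_0$ and the earlier steps, each eligible $k$ is proposed with probability $\alpha_k^2/(2p)$.

\emph{Step 2: accurate steps.} Put $b_r=\lceil2^{-r}p\rceil+10L$. Call an active step \emph{accurate} if
\begin{equation}\label{eq:acc}
\sum_k(N^{(r)}u)_k^2\,\mathbf 1\{|(N^{(r)}u)_k|>\tau\}\le16\,b_r\tau^2\qquad(r=0,\dots,L).
\end{equation}
The case $r=0$ always holds, since $\|N^{(0)}u\|\le4\delta$.

An accurate step adds only descendants. Indeed, an eligible $k\notin\de_l$ has $u_k=0$, so $\alpha_k^{(L)}\le4\tau\sqrt{11L}<\alpha_k/2$.

Call an eligible $k$ \emph{suspect at level} $r$ if $|(N^{(r)}u)_k|>\alpha_k/(8L)$. A node vetoed at level $r$ is suspect at level $r-1$ or $r$. To see this, note that the veto gives $\alpha_k^{(r-1)}-\alpha_k^{(r)}>\alpha_k/(2L)$. If $k$ were suspect at neither level, then $(1-\delta)|u_k|\le\alpha_k^{(r)}+\alpha_k/(8L)\le\alpha_k$, and so
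\[
\alpha_k^{(r-1)}-\alpha_k^{(r)}\le2\delta|u_k|+\alpha_k/(4L)\le\alpha_k/(2L).
\]
Since $\alpha_k/(8L)>\tau$, condition \eqref{eq:acc} bounds the sum of $\alpha_k^2$ over the nodes suspect at level $r$ by $2^{10}L^2b_r\tau^2$. Moreover $\sum_{r'=r-1}^Lb_{r'}\le4Lb_r$. By \eqref{eq:mass}, a proposal made at an accurate step is therefore vetoed at level $r$ or higher with conditional probability at most
\[
\pi_r=\frac{2^{15}L^3b_r\tau^2}{\theta^2}=\frac{2^{15}\,b_r}{2000^2\,pL}.
\]
Put $P=p+b_1\le7pL$. Let $X_r$ count the vetoes at level $r$ or higher among the first $P$ proposals made at accurate steps. Given the data and $U_0$, whether a step is accurate is determined by the earlier part of the seed. So $X_r$ is stochastically dominated by a binomial variable with mean $P\pi_r\le b_r/6$. The Chernoff bound gives
\begin{equation}\label{eq:veto}
\PP(X_r>b_r)\le2^{-b_r}\le n^{-10}.
\end{equation}

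\emph{Step 3: each holdout sees few witnesses.} Fix $r\ge1$. For a set $S\subset\{1,\dots,n^2\}$ with $|S|\le b_r$, consider a modified ideal search. It accepts a proposal at step $t$ exactly when the proposal passes checks $1,\dots,r-1$ and $t\notin S$. Let $\cU_r$ collect the vectors $R^{-1}q$ over all witnesses of all these searches. Then
\[
|\cU_r|\le(n^2+1)^{b_r+1}\le n^{3b_r},\qquad 3b_r\le pL^2 .
\]
The set $\cU_r$ is determined by the seed, the whitening block and the reference vectors of levels $0,\dots,r-1$. These are independent of holdout batch $r$. By Lemma~\ref{lem:step}(ii), outside an event of probability $n^{-8}$, inequality \eqref{eq:acc} holds at level $r$ for every $u\in\cU_r$.

\emph{Step 4: induction.} Suppose that the conclusion of Step 3 holds and that $X_r\le b_r$, for every $r\ge1$. We claim that each step is accurate, as long as no terminal set has been reached and fewer than $P$ proposals have been made.

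Assume this for the steps before $t$. They added only descendants, so step $t$ is active. Let $S$ be the set of earlier steps with a veto at level $r$ or higher. Then $|S|\le X_r\le b_r$, and the modified search for $S$ agrees with the ideal search up to step $t$. The current $u$ therefore lies in $\cU_r$. This holds for every $r$, so step $t$ is accurate.

If $P$ proposals were made before a terminal set was reached, at least $P-b_1=p$ nodes would be added to $D$. This is impossible. So if no terminal set is reached, then all $n^2$ steps are active and produce fewer than $P\le n/2$ proposals. By \eqref{eq:mass}, an active step produces a proposal with conditional probability at least $\theta^2/(12p)\ge1/n$. The probability of this last event is therefore at most $e^{-n/8}$. A union bound over $l$ and $r$, together with \eqref{eq:veto} and Lemma~\ref{lem:ref}, completes the proof. \qed

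\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:graph}}

Work on the events of Lemmas~\ref{lem:ref} and~\ref{lem:search}. We show by induction over the rounds that $v_k^{(r)}=\bar v_k^{(r)}$ for all $k\in\cK$ and all $r$. Under this hypothesis \eqref{eq:geo} applies to every $D\subset\cK$.

By acyclicity, some $l^*\notin\cK$ has $\de_{l^*}\subset\cK$. The ideal search for $l^*$ adds only descendants until it reaches the set $D^*$ given by Lemma~\ref{lem:search}. Up to that time, steps with $k_t\notin\cK$ change nothing in either search. So $\mathrm{Search}(l^*,\cK)$ also visits $D^*$. By Lemma~\ref{lem:ref}(ii), the pair $(l^*,D^*)$ is admissible. Theorem~\ref{thm:pop}(iii) and \eqref{eq:geo} give $\hat\sigma_{l^*,D^*}\ge\sigma_{l^*}/2$.

Now let $(l,D)$ be the chosen pair. We do not need $D\subset\de_l$. The choice of the largest $\hat\sigma_{l,D}$ gives $\sigma_{l,D}\ge\sigma_{l^*}/3\ge\sigma_l/(3\rho)$. Theorem~\ref{thm:pop}(i) gives $\sigma_{l,D}\ge\|w_l\|^{-1}=\Theta_{ll}^{-1/2}$. Together these show that $\sigma_{l,D}/\sigma_l\ge1/(3\sqrt\kappa)$. Since $\eta(D)\le2\theta$, Theorem~\ref{thm:pop}(iii) and \eqref{eq:geo} yield
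\[
e_l^T\hat u_{l,D}\ge\frac1{3\sqrt\kappa}-5\theta .
\]
By Lemma~\ref{lem:ref}(ii), $\hat u_{l,D}$ is within $C\theta$ of some $\pm e_k$. As $\theta\sqrt\kappa$ is small, this vector must be $+e_l$. Lemma~\ref{lem:ref}(i) gives $\Psi(\hat u_{l,D})=\bar v_l^{(0)}$, which completes the induction.

A second use of Theorem~\ref{thm:pop}(iii) now gives $\hat\sigma_{l,D}=\sigma_l\{1+O(\theta)\}$. The argument for Theorem~\ref{thm:pop}(i), applied to $\widehat\Sigma$, shows that $x_l-\widehat B_lx=\hat\sigma_{l,D}(R\hat u_{l,D})^Ts$. Therefore
\[
(\widehat B_l-B_l)\Sigma(\widehat B_l-B_l)^T=\|\hat\sigma_{l,D}R\hat u_{l,D}-\sigma_le_l\|^2\le C\theta^2\sigma_l^2 .
\]
Also $\widehat W=M^{(1)}W$, so $\|\widehat WW^{-1}-I\|\le\delta$. Since $\theta^2\le CpL^7/n$ and $\delta^2\le CpL^3/n$, the theorem follows.

For the corollary, apply Lemma~\ref{lem:step}(ii) to the first holdout with $\cU=\{w_j/\|w_j\|:j\in\cN\}$ and $b=1$. No coordinate of $N^{(1)}u$ can then exceed $\tau$ in absolute value, so
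\[
|\widehat W_{kj}-M^{(1)}_{kk}W_{kj}|\le\tau\|w_j\|\qquad\text{for all }j,k .
\]
Both $M^{(1)}_{kk}$ and $\|z_j\|/\|w_j\|$ are within $\delta$ of $1$. Hence $\widehat\cG$ omits $j\to k$ if $W_{kj}=0$, and includes it if $|W_{kj}|\ge4\tau\|w_j\|$. Finally, $|W_{kj}|=|\beta_{kj}|/\sigma_k$ and $\|w_j\|^2=\Theta_{jj}$. \qed

\section{Proofs for Section~\ref{sec:low}}

\subsection*{Proof of Proposition~\ref{prop:low}}

(i) By joint convexity, the Kullback--Leibler divergence between $\nu$ and its shift by $t$ is at most $t^2$. Let $x_j=s_j$ for $j<p$ and $x_p=\sum_{j<p}\beta_jx_j+s_p$, where $\beta_j=\pm(8n)^{-1/2}$. Changing one sign gives a divergence of at most $1/2$ for $n$ observations. Since $\mathcal L\ge\|\widehat B_p-B_p\|^2$, Assouad's lemma \citep[Chapter 2]{Tsybakov2009} gives the claim.

(ii) Choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=1/\kappa_0$. Consider $x_1=s_1$ and $x_2=x_1\cos\varphi+s_2\sin\varphi$, and the model obtained by exchanging $x_1$ and $x_2$. Let all other nodes be isolated with unit variance. Both models have $\kappa=\kappa_0$.

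The vector $(x_1,(x_2-x_1\cos\varphi)/\sin\varphi)$ has law $\nu\otimes\nu$ in the first model, and the rotation of this law by $\varphi$ in the second. The Gaussian part is rotation invariant, so joint convexity bounds the divergence by $2-2\cos\varphi\le2/\kappa_0$. By Pinsker's inequality the two samples are within total variation distance $1/2$. In the first model $\mathcal L\ge\widehat B_{12}^2$, and in the second $\mathcal L\ge(\widehat B_{12}-\cos\varphi)^2$. One of these two numbers is always at least $1/8$. \qed

\subsection*{Proof of Theorem~\ref{thm:red}}

The matrix $\Gamma$ will create many pairs of nearly equal variables. The unknown rotation is encoded by the choice, within each pair, of the variable that comes first in the causal order. All constants in this proof are absolute.

\emph{Construction.} Let $t$ be a negative power of $2$, to be fixed at the end. Introduce one index $i$ for each triple $(a_i,b_i,\beta_i)$ with $1\le a_i<b_i\le q$ and $\beta_i=\pm2^j$, where $t\le2^j\le1/t$. There are $h=O(q^2\log(1/t))$ indices. Let $F$ and $G$ be the $q\times h$ matrices with columns $\beta_ie_{a_i}$ and $e_{b_i}$. Define $\Gamma(\xi,y,\xi')=(x^{(1)},x^{(2)},x^{(3)})$ by
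\[
x^{(1)}=\xi,\qquad x^{(2)}=\xi+tG^Ty+t^2\xi',\qquad x^{(3)}=F\xi+ty .
\]

\emph{Triangular form of $O$.} Let $O_{[a]}$ be the submatrix of $O$ with rows and columns $a,\dots,q$. It has the law of $Y_1(Y^TY)^{-1/2}$, where $Y$ is a $q\times(q-a+1)$ standard Gaussian matrix and $Y_1$ is its bottom square block. We have $\PP(\|Y_1^{-1}\|>\lambda\sqrt q)\le C/\lambda$ \citep{Edelman1988} and $\E\|Y\|^2\le q^2$. So with probability at least $0.99$, $\|O_{[a]}^{-1}\|\le Cq^3$ for all $a$. Fix such an $O$.

Let $U$ be the unit upper triangular matrix with $U_{a,>a}=-O_{a,>a}O_{[a+1]}^{-1}$. Its rows have norm at most $Cq^3$, and $T=UO$ is lower triangular. Since $OT^{-1}=U^{-1}$, entries $a,\dots,q$ of the $a$th column of $T^{-1}$ form the first column of $O_{[a]}^{-1}$. Hence $\|T^{-1}\|\le Cq^4$ and $|T_{aa}|^{\pm1}\le Cq^3$.

Expand the entries of $U$ in binary, to precision $t$. This gives a diagonal $0$--$1$ matrix $S$ for which $U_S=I-FSG^T$ satisfies $\|U_S-U\|\le qt$, with $\|FS\|\le Cq^4$.

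\emph{The causal order.} Put $y=O\zeta$ and
\[
\tilde\xi=\xi+S(tG^Ty+t^2\xi'),\qquad \tilde\zeta=T^{-1}(U_Sy-tFS\xi').
\]
Then $(\tilde\xi,\tilde\zeta,\xi')=(I+\Delta)(\xi,\zeta,\xi')$ for a matrix $\Delta$ with $\|\Delta\|\le Ct(q^8+\sqrt h)$. Let $x^{\rm top}_i$ be $x_i^{(1)}$ if $S_{ii}=0$ and $x_i^{(2)}$ otherwise. Let $x_i^{\rm bot}$ be the other member of the pair. Substitution gives the exact identities
\begin{align*}
x^{\rm top}&=\tilde\xi,\\
x^{(3)}&=F\tilde\xi+tT\tilde\zeta,\\
x^{\rm bot}&=\tilde\xi+(I-2S)\big\{tG^TU_S^{-1}T\tilde\zeta+t^2(I+G^TU_S^{-1}FS)\xi'\big\}.
\end{align*}
The matrix $U_S^{-1}$ is upper triangular. So the $(i,i')$ entry of $G^TU_S^{-1}F$ vanishes unless $b_i\le a_{i'}$, which forces $a_i<a_{i'}$.

List the top variables first, then $x^{(3)}$ in its natural order, and then the bottom variables by decreasing $a_i$. Order $\xi'$ like the bottom variables, and put $s=(\xi,\zeta,\xi')$. The identities then read $x=A(I+\Delta)s$, where $A$ is lower triangular with diagonal entries $1$, $tT_{aa}$ and $\pm t^2$. Thus $As$ follows a model \eqref{eq:sem}. Its matrix $W$ is $A^{-1}$ up to the signs of the rows, and $\rho\le t^{-2}$ for small $t$.

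\emph{Total variation.} Let $f$ be the density of $s$, and let $f_\lambda$ be that of $(I+\lambda\Delta)s$ for $0\le\lambda\le1$. Put $\Delta_\lambda=(I+\lambda\Delta)^{-1}\Delta$. A change of variables and the Cauchy--Schwarz inequality give
\[
\|\partial_\lambda f_\lambda\|_{L^1}=\E\big|\mathrm{tr}\,\Delta_\lambda+\nabla\log f(s)^T\Delta_\lambda s\big|\le Cp\sqrt J\,\|\Delta\|,
\]
where we used that $\nu$ has Fisher information at most $2$. Integrate over $\lambda$. The total variation distance between $n$ copies of $As$ and $n$ copies of $A(I+\Delta)s$ is at most $Cnp\sqrt J\|\Delta\|$. Taking $t$ within a factor of $2$ of $(qnJ)^{-C'}$, for a large absolute constant $C'$, proves (i)--(iii). \qed

\begin{thebibliography}{99}

\bibitem[Auddy and Yuan(2023)]{Auddy2023}
A.~Auddy and M.~Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

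\bibitem[Blum and Hardt(2015)]{Blum2015}
A.~Blum and M.~Hardt. The ladder: a reliable leaderboard for machine learning competitions. In \emph{ICML}, 2015.

\bibitem[Daskalakis et~al.(2025)]{Daskalakis2025}
C.~Daskalakis, V.~Kandiros and R.~Yao. Learning Gaussian DAG models without condition number bounds. In \emph{ICML}, 2025. arXiv:2511.06164.

\bibitem[Dwork et~al.(2015)]{Dwork2015}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

\bibitem[Edelman(1988)]{Edelman1988}
A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 9:543--560, 1988.

\bibitem[Ghoshal and Honorio(2018)]{Ghoshal2018}
A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. In \emph{AISTATS}, 2018.

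\bibitem[Goyal et~al.(2014)]{Goyal2014}
N.~Goyal, S.~Vempala and Y.~Xiao. Fourier PCA and robust tensor decomposition. In \emph{STOC}, 2014.

\bibitem[Hyv\"arinen(1999)]{Hyvarinen1999}
A.~Hyv\"arinen. Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Transactions on Neural Networks}, 10:626--634, 1999.

\bibitem[Impagliazzo et~al.(2022)]{Impagliazzo2022}
R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Oh et~al.(2025)]{Oh2025}
S.~Oh, S.~Han and G.~Park. Optimal estimation of linear non-Gaussian structure equation models. In \emph{AISTATS}, PMLR 258:748--756, 2025.

\bibitem[Oh et~al.(2026)]{Oh2026}
S.~Oh, S.~Han and G.~Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.

\bibitem[Shah et~al.(2026)]{Shah2026}
U.~Shah, P.~Birmpa and R.~Morrison. Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246, 2026.

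\bibitem[Shimizu et~al.(2006)]{Shimizu2006}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research}, 7:2003--2030, 2006.

\bibitem[Shimizu et~al.(2011)]{Shimizu2011}
S.~Shimizu, T.~Inazumi, Y.~Sogawa, A.~Hyv\"arinen, Y.~Kawahara, T.~Washio, P.~O. Hoyer and K.~Bollen. DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. \emph{Journal of Machine Learning Research}, 12:1225--1248, 2011.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vershynin(2018)]{Vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wang and Drton(2020)]{Wang2020}
Y.~S. Wang and M.~Drton. High-dimensional causal discovery under non-Gaussianity. \emph{Biometrika}, 107:41--59, 2020.

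\bibitem[Yeredor(2000)]{Yeredor2000}
A.~Yeredor. Blind source separation via the second characteristic function. \emph{Signal Processing}, 80:897--902, 2000.

\bibitem[Zhao et~al.(2022)]{Zhao2022}
R.~Zhao, X.~He and J.~Wang. Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. \emph{Journal of Machine Learning Research}, 23(269):1--34, 2022. arXiv:2111.00740.

\end{thebibliography}

\end{document}
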